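# A short proof that a concise linearization of mixed 0-1 quadratic programs attains the level-1 RLT bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adams, Forrester and Glover showed that Glover's linearization of a mixed 0-1 quadratic program, applied after the best rewrite of the objective, has the same relaxation value as the level-1 reformulation-linearization technique (RLT), and that every optimal RLT dual solution supplies such a rewrite. We give a short proof under their hypotheses: Glover's bounds are computed over the continuous relaxation, each binary variable attains both 0 and 1 there, and the RLT relaxation has an optimal solution. The proof consists of an averaging step and two substitutions. It needs no surrogate constraints, no dual solutions of the bounding programs, and no complementary slackness. The same argument yields their companion theorem for structured product factors.

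*Keywords:* 0-1 quadratic program; Linearization; RLT; Lagrangian relaxation

## 1. Introduction

Mixed 0-1 quadratic programs are often solved by replacing their products with new variables and passing the result to a mixed-integer linear solver. The chosen replacement determines both the cost of each relaxation and the quality of its bound. Small formulations and strong formulations are therefore both sought, and one would like to know when a single model can be both.

The method of Glover [8] favors size. It assigns one variable to the product of a binary variable with an entire linear function, so that $n$ binary variables call for only $O(n)$ new variables and constraints.

The RLT [3,4,15] favors strength. At level 1 it multiplies each constraint by every binary variable and by every complement, and assigns a variable to each resulting product.

Adams, Forrester and Glover [1, Theorem 3] proved that the first method can match the second, provided that Glover's bounds are tightened and the objective is rewritten using RLT dual values. Their proof has three stages. The first derives Glover's inequalities as surrogates of RLT constraints, using dual solutions of $8n$ bounding programs. The second evaluates a Lagrangian subproblem by assembling primal and dual solutions block by block and checking complementary slackness. The third compares the resulting values.

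Related results are known for pure 0-1 programs. Billionnet, Elloumi and Plateau [6] build compact linear reformulations from a linear relaxation. Hansen and Meyer [9] give smaller models that attain the standard linearization bound in the unconstrained case. Adams and Johnson [2] and Hu and Sotirov [11] relate the level-1 RLT to bounds of Gilmore–Lawler type [7,12]. We know of no proof of the general mixed theorem other than that in [1].

We show that the theorem follows from passing primal points back and forth between the two formulations. An averaging step replaces all the surrogates. The Lagrangian subproblem is never solved, since it suffices to substitute points into a single inequality. Duality is applied only to the RLT relaxation, whose multipliers appear in the statement.

The ingredients have antecedents. The theorem and the use of a Lagrangian are due to [1]. Both of our substitutions also occur there, in the proofs of Theorems 1 and 2, accompanied by the dual constructions that we remove. Reading lifted variables as scaled points of faces is standard in lift-and-project [5,13]. Hof and Walter [10] use this reading to characterize the RLT closure of a polytope and to show that the RLT dominates other linearizations of the quadratic assignment problem. Our contribution is the shorter derivation.

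## 2. Mathematical background

Write $u=(x,y)\in\mathbb R^{n+m}$, so that $u_j=x_j$ for $j\le n$. The problem of interest is

$$
\text{QP}:\quad \text{minimize}\ \ l(u)+\sum_{j}g_j(u)x_j\quad\text{subject to}\ \ u\in S=\{u:Au\ge b\},\ \ x\text{ binary}.
$$

Here $l$ and the $g_j$ are linear forms, $g_j$ does not involve $x_j$, and $i,j$ range over $1,\dots,n$. As in [1], we assume the following.

**(A)** Each $x_j$ has minimum 0 and maximum 1 on $S$.

Thus the faces $F_j^e=\{u\in S:u_j=e\}$, $e\in\{0,1\}$, are nonempty. The set $S$ may be unbounded.

For a polyhedron $F=\{u:Mu\ge d\}$ and a scalar $t\ge0$, let $F(t)=\{w:Mw\ge td\}$. Note that $tp\in F(t)$ whenever $p\in F$. For our faces,

$$
F_j^e(t)=\{w:Aw\ge tb,\ w_j=te\}.
$$

We use two textbook facts [14]: a linear form bounded below on a nonempty polyhedron attains its minimum, and a linear program with an optimal solution has an optimal dual solution of equal value.

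### 2.1. Glover's method

A rewrite $\alpha$ of the objective consists of scalars $\alpha_{ij}$ for $i<j$ and vectors $a^j\in\mathbb R^{n+m}$ with $a^j_j=0$. In the notation of [1], the scalars form $\alpha^1$, and the $x$- and $y$-components of the $a^j$ form $\alpha^2$ and $\alpha^3$. Define

$$
\begin{aligned}
h_j^\alpha(u)&=-a^j\cdot u,\qquad l^\alpha(u)=l(u)+\sum_j a^j\cdot u,\\
g_j^\alpha(u)&=g_j(u)-a^j\cdot u-\sum_{i<j}\alpha_{ij}x_i+\sum_{i>j}\alpha_{ji}x_i .
\end{aligned}\tag{1}
$$

The objective of QP then equals $l^\alpha(u)+\sum_j[g_j^\alpha(u)x_j+h_j^\alpha(u)(1-x_j)]$. Let $z_j^1$ and $z_j^2$ stand for the two products in brackets.

Let $L_j^e$ and $U_j^e$ be the infimum and supremum of $g_j^\alpha$ on $F_j^e$, and let $\bar L_j^e$ and $\bar U_j^e$ be those of $h_j^\alpha$. The continuous relaxation of Problem G2($\alpha$) of [1] is

$$
\text{G}(\alpha):\quad\text{minimize}\ \ l^\alpha(u)+\sum_j(z_j^1+z_j^2)
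$$

subject to $u\in S$ and, for all $j$,

$$L_j^1x_j\le z_j^1\le U_j^1x_j,\tag{2}$$

$$L_j^0(1-x_j)\le g_j^\alpha(u)-z_j^1\le U_j^0(1-x_j),\tag{3}$$

$$\bar L_j^0(1-x_j)\le z_j^2\le \bar U_j^0(1-x_j),\tag{4}$$

$$\bar L_j^1x_j\le h_j^\alpha(u)-z_j^2\le \bar U_j^1x_j.\tag{5}$$

These are (14)–(17) of [1], where the bounds are taken to be finite. We also allow infinite bounds, and omit any inequality whose bound is infinite. Let $v(\alpha)$ be the optimal value of G($\alpha$). Problem NP is to maximize $v(\alpha)$ over all $\alpha$.

### 2.2. The RLT

Let the vectors $w^j$ and $\bar w^j$ stand for $x_ju$ and $(1-x_j)u$. Their $j$th components are not new variables, but abbreviate $x_j$ and $0$. The level-1 relaxation is

$$
\text{R}:\quad\text{minimize}\ \ l(u)+\sum_j g_j(w^j)
$$

subject to

$$u\in S,\qquad w^j\in F_j^1(x_j),\qquad \bar w^j\in F_j^0(1-x_j)\qquad\forall j,\tag{6}$$

$$w^j_i-w^i_j=0\qquad\forall\, i<j,\tag{7}$$

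$$w^j+\bar w^j-u=0\qquad\forall j.\tag{8}$$

The $j$th component of (8) holds identically. Problem R is the continuous relaxation of QPRLT in [1], row for row: (6) comprises (25), (26) and (30) there, (7) is (27), and (8) comprises (28) and (29). We assume that R has an optimal solution, as the theorem of [1] presupposes, and denote its value by $\rho$.

Subtract $\alpha_{ij}$ times (7) and $a^j$ times (8) from the objective of R. Collecting terms by (1) gives the Lagrangian

$$
\Lambda_\alpha=l^\alpha(u)+\sum_j\big[g_j^\alpha(w^j)+h_j^\alpha(\bar w^j)\big].\tag{9}
$$

Call $\alpha$ *dual optimal* if it is the part of an optimal dual solution to R that corresponds to (7) and (8). Such an $\alpha$ exists, and every such $\alpha$ satisfies

$$
\Lambda_\alpha\ge\rho\quad\text{at all points satisfying (6)}.\tag{10}
$$

Indeed, write R as $\min\{c^T\xi:B\xi\ge d,\ E\xi=0\}$, with $B\xi\ge d$ representing (6). An optimal dual solution $(\lambda,\alpha)$ has $\lambda\ge0$, $c-E^T\alpha=B^T\lambda$ and $\lambda^Td=\rho$. Hence $\Lambda_\alpha=\lambda^TB\xi\ge\rho$ whenever $B\xi\ge d$.

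## 3. Obtaining strength in concise form

We first record the familiar fact that a bound on $F$ scales to a bound on $F(t)$. Averaging with a minimizer proves it for $t=0$ and $t>0$ at once.

**Lemma 1.** *Let $F$ be a nonempty polyhedron, $\varphi$ a linear form, $t\ge0$ and $w\in F(t)$. If $L=\inf_F\varphi$ is finite, then $\varphi(w)\ge tL$. If $U=\sup_F\varphi$ is finite, then $\varphi(w)\le tU$.*

**Proof.** Choose $p\in F$ with $\varphi(p)=L$. Adding $Mw\ge td$ to $Mp\ge d$ shows that $(w+p)/(t+1)\in F$. Hence $\varphi(w)+L\ge(t+1)L$. For the second claim, use $-\varphi$. □

We can now prove Theorem 3 of [1].

**Theorem 1.** *Suppose that* (A) *holds and that* R *has an optimal solution, of value $\rho$. Then*

(a) *$v(\alpha)\le\rho$ for every $\alpha$;*

(b) *$v(\alpha)=\rho$ for every dual optimal $\alpha$.*

*Consequently* NP *has optimal value $\rho$, and every dual optimal $\alpha$ solves it.*

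**Proof.** (a) Take an optimal solution $(u,w,\bar w)$ to R, and set

$$
z_j^1=g_j^\alpha(w^j),\qquad z_j^2=h_j^\alpha(\bar w^j).
$$

By (8), the middle terms of (2)–(5) are $g_j^\alpha(w^j)$, $g_j^\alpha(\bar w^j)$, $h_j^\alpha(\bar w^j)$ and $h_j^\alpha(w^j)$, respectively. By (6) and Lemma 1, each lies within its stated bounds. So $(u,z)$ is feasible to G($\alpha$). Its objective value is (9), which equals $\rho$ because (7) and (8) hold.

(b) Take any $u\in S$ and any points $p^j\in F_j^1$ and $q^j\in F_j^0$. The vectors

$$
w^j=x_jp^j,\qquad \bar w^j=(1-x_j)q^j
$$

satisfy (6), so (10) gives

$$
l^\alpha(u)+\sum_j\big[x_j\,g_j^\alpha(p^j)+(1-x_j)\,h_j^\alpha(q^j)\big]\ge\rho.\tag{11}
$$

Taking $u\in F_j^1$ and varying only $p^j$ shows that $L_j^1$ is finite. Likewise, taking $u\in F_j^0$ and varying $q^j$ shows that $\bar L_j^0$ is finite. Now choose the $p^j$ and $q^j$ to attain these minima. For any $(u,z)$ feasible to G($\alpha$), the lefthand inequalities of (2) and (4) say that

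$$
z_j^1\ge x_j\,g_j^\alpha(p^j),\qquad z_j^2\ge(1-x_j)\,h_j^\alpha(q^j).
$$

By (11), the objective value of $(u,z)$ is at least $\rho$. Thus $v(\alpha)\ge\rho$, and (a) gives equality. □

Three remarks follow from the proof. First, part (b) uses only the $2n$ lefthand inequalities of (2) and (4). For dual optimal $\alpha$, any of the other $6n$ can therefore be deleted without changing the relaxation value, as was observed in [1].

Second, if $\alpha$ comes from a feasible dual solution of value $\delta$, then (10) holds with $\delta$ in place of $\rho$. The same argument gives $v(\alpha)\ge\delta$.

Third, when $S$ is unbounded, Lemma 1 cannot be replaced by writing each $w^j$ as $x_j$ times a point of $F_j^1$. The following example shows why.

**Example 3.1.** Let $n=m=1$ and $S=\{(x_1,y):0\le x_1\le1,\ y\ge0\}$. The point $u=w^1=(0,1)$, $\bar w^1=(0,0)$ is feasible to R. It has $x_1=0$ but $w^1\ne0$. Lemma 1 covers this point with no separate case.

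## 4. Accommodating special structure

The theorem has a companion [1, Theorem 6] in which the factors $x_j$ and $1-x_j$ are replaced by structured factors [16]. These are affine functions $f_k(u)=\beta_{k0}+\beta_k\cdot u$, $k=1,\dots,K$, that depend only on $x$. Of the conditions imposed on them in [1], we need two.

**(B1)** Each $f_k$ has minimum 0 and maximum 1 on $S$.

**(B2)** The system $f_1\ge0,\dots,f_K\ge0$ implies $f_k\le1$ for every $k$.

Let $H_k^e=\{u\in S:f_k(u)=e\}$, so that

$$
H_k^e(t)=\{w:Aw\ge tb,\ \beta_k\cdot w=t(e-\beta_{k0})\}.
$$

Let $\lfloor\cdot\rfloor_L$ be the linear operation that replaces $x_j^2$ by $x_j$, and each remaining quadratic monomial by its own component of a new vector $\omega$.

### 4.1. The two formulations

The continuous relaxation of SQPRLT in [1] is

$$
\text{SR}:\quad\text{minimize}\ \ l(u)+\Big\lfloor\sum_jg_j(u)x_j\Big\rfloor_L
$$

subject to

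$$u\in S,\qquad w^k\in H_k^1(f_k(u))\qquad\forall k,\tag{12}$$

$$\lfloor f_k(u)u\rfloor_L-w^k=0\qquad\forall k.\tag{13}$$

Given multiplier vectors $\pi=(\pi_1,\dots,\pi_K)$ for (13), put $\psi_k(u)=\pi_k\cdot u$. Subtracting these multiples of (13) from the objective gives the Lagrangian

$$
l(u)-\psi_0+\sum_k\psi_k(w^k),\qquad\text{where}\quad
\psi_0=\Big\lfloor\sum_k\psi_k(u)f_k(u)-\sum_jg_j(u)x_j\Big\rfloor_L.\tag{14}
$$

Call $\pi$ *admissible* if $\psi_0$ does not involve $\omega$. This is condition (44) of [1]. For admissible $\pi$, let $\mathcal L_k$ be the infimum of $\psi_k$ on $H_k^1$ and $\mathcal U_k$ its supremum on $H_k^0$. The continuous relaxation of G3($\pi$) in [1] minimizes $l(u)-\psi_0(u)+\sum_kz_k$ over $u\in S$ subject to

$$
z_k\ge\mathcal L_kf_k(u),\qquad \psi_k(u)-z_k\le\mathcal U_k(1-f_k(u))\qquad\forall k.\tag{15}
$$

Inequalities with infinite bounds are again omitted. Let $\eta(\pi)$ be the optimal value.

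### 4.2. Equality of the bounds

We need the affine Farkas lemma [14]: if a feasible system of affine inequalities $f_r\ge0$ implies the affine inequality $f\ge0$, then $f=\mu_0+\sum_r\mu_rf_r$ for some $\mu\ge0$.

**Theorem 2.** *Suppose that* (B1) *and* (B2) *hold and that* SR *has an optimal solution, of value $\sigma$. Then $\eta(\pi)\le\sigma$ for every admissible $\pi$. If $\pi$ is part of an optimal dual solution to* SR*, then $\pi$ is admissible and $\eta(\pi)=\sigma$.*

**Proof.** Take an optimal solution to SR and fix $k$. By (B2), $1-f_k=\mu_0+\sum_r\mu_rf_r$ with $\mu\ge0$. Multiplying this identity by $u$, linearizing and using (13) gives $u-w^k=\mu_0u+\sum_r\mu_rw^r$. Hence (12) yields

$$
A(u-w^k)\ge(1-f_k(u))\,b.
$$

Also by (12),

$$
\beta_k\cdot(u-w^k)=f_k(u)-\beta_{k0}-f_k(u)(1-\beta_{k0})=-\beta_{k0}(1-f_k(u)).
$$

Thus $u-w^k\in H_k^0(1-f_k(u))$. For admissible $\pi$, Lemma 1 now shows that $z_k=\psi_k(w^k)$ satisfies (15). The objective value of $(u,z)$ is (14), which equals $\sigma$ by (13). So $\eta(\pi)\le\sigma$.

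Now let $\pi$ be part of an optimal dual solution. As in (10), the Lagrangian (14) is at least $\sigma$ wherever (12) holds. Since (12) leaves $\omega$ free, $\pi$ must be admissible. Substituting $w^k=f_k(u)p^k$, with any $u\in S$ and $p^k\in H_k^1$, gives

$$
l(u)-\psi_0(u)+\sum_kf_k(u)\psi_k(p^k)\ge\sigma.
$$

Taking $u\in H_k^1$ and varying $p^k$ shows that $\mathcal L_k$ is finite. Choose each $p^k$ to attain it. The first inequalities of (15) then give $\eta(\pi)\ge\sigma$. □

## 5. Conclusions

The equality of the two bounds in [1] rests on two substitutions. Evaluating the rewritten functions at the RLT product vectors gives a feasible point of Glover's relaxation. Scaling points of the faces gives test points for the RLT Lagrangian. With Lemma 1 and the Lagrangian inequality (10), these replace the surrogate construction and the block-by-block optimality certificate of the original proof. The argument covers continuous variables, unbounded polyhedra and every optimal dual solution, and it carries over to structured factors satisfying (B1) and (B2).
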